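# On the optimal evaluation complexity of nonconvex multiobjective and minimax optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia, Yuan and Yuan (Math Program 152:491–520, 2015) obtained the same $O(\varepsilon^{-2})$ iteration bound for multiobjective and for composite nonsmooth optimization, with all $m$ component functions evaluated at every iteration. In this paper, the two problems are shown to have different complexities when the components are evaluated one at a time. The components have bounded derivatives of orders $1,\dots,p+1$, their maximum is bounded below, derivatives up to order $p$ are available, and the dimension is unrestricted. Finding an $\varepsilon$-Pareto critical point that is no worse than the starting point takes $\Theta(m\varepsilon^{-(p+1)/p})$ evaluations deterministically, and $\tilde\Theta(m\varepsilon^{-1}+m^{1-1/(2p)}\varepsilon^{-(p+1)/p})$ with randomization. For the minimax problem with complementarity tolerance $\tau=\varepsilon^{(p+1)/p}$, randomization gains at most a constant factor. These results hold for all $m\ge2$, all $p\ge1$ and all small $\varepsilon$. For $\varepsilon^{(p+1)/p}\le\tau\le1$ and $m\ge\varepsilon^{-3}$, the randomized complexity is $\tilde\Theta(m\varepsilon^{-1}\tau^{-1/(p+1)})$.

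**Keywords** Worst-case complexity · Lower bounds · Trust-region methods · Randomized algorithms · Multiobjective optimization · Minimax optimization

**Mathematics Subject Classification** 90C29 · 90C30 · 90C47 · 90C60 · 68Q25

## 1 Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, $m\ge2$, be smooth and possibly nonconvex. We study the multiobjective optimization (MOO) problem

$$\min_{x\in\mathbb R^n}\ (f_1(x),\dots,f_m(x))^T, \tag{1}$$

together with the finite minimax problem

$$\min_{x\in\mathbb R^n}\ \Phi(x)\equiv\max_{1\le i\le m}f_i(x). \tag{2}$$

The trust-region method of Villacorta et al. [16] solves (1) by using $\Phi$ as a merit function. Grapiglia et al. [11] proved that it reaches an $\varepsilon$-Pareto critical point in $O(\varepsilon^{-2})$ iterations. Extending a result of Cartis et al. [5], they obtained the same bound for composite problems such as (2).

Later, Fliege et al. [10] proved this bound for the steepest descent method of [9], and Calderón et al. [2] obtained $O(\varepsilon^{-(p+1)/p})$ with models of order $p$. The powers of $\varepsilon$ are optimal already for one objective (Carmon et al. [3]; see Sampaio [15] for MOO).

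However, each iteration of these methods evaluates all $m$ functions, and the lower bounds just mentioned do not say whether this is necessary. For convex minimax problems, Carmon et al. [4] showed that sampling can reduce the number of passes over the functions. For the *average* of $m$ nonconvex functions and $p=1$, the optimal coefficient of $\varepsilon^{-2}$ is $m$ for deterministic methods [7] and $\sqrt m$ for randomized ones [8,13]. Problems (1) and (2) differ from an average because the weights of the functions are unknown.

To state the question precisely, fix an integer $p\ge1$ and a starting point $x_1$, and consider the following conditions:

**A1** Each $f_i$ is of class $C^{p+1}$, and $\|\nabla^kf_i(x)\|\le1$ for all $x$ and $k=1,\dots,p+1$.

**A2** $\Phi(x_1)-\inf\Phi\le1$.

Norms are Euclidean or induced by the Euclidean norm. Other fixed bounds in A1 and A2 affect only the constants below, since all $f_i$ can be multiplied by a common factor. Let $\Lambda$ be the unit simplex of $\mathbb R^m$.

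**Definition 1** Let $\varepsilon>0$ and $\tau\in(0,+\infty]$. A point $x$ is *$(\varepsilon,\tau)$-critical* if some $\lambda\in\Lambda$ satisfies

$$\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|\le\varepsilon\quad\text{and}\quad\sum_i\lambda_i\big(\Phi(x)-f_i(x)\big)\le\tau. \tag{3}$$

It is an *$(\varepsilon,\tau)$-solution* if, in addition, $\Phi(x)\le\Phi(x_1)$.

By the minimax theorem, the criticality measures used in [11] for (1) and (2) are, respectively,

$$\mu(x)=\min_{\lambda\in\Lambda}\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|,\qquad \xi_1(x)=\min_{\lambda\in\Lambda}\Big\{\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|+\sum_i\lambda_i\big(\Phi(x)-f_i(x)\big)\Big\}. \tag{4}$$

Thus $\mu\le\varepsilon$ corresponds to $\tau=+\infty$, and $\xi_1\le\varepsilon$ corresponds, up to a factor 2, to $\tau=\varepsilon$.

**Remark 1** In (1), the objectives can be shifted so that they agree at $x_1$. Then $\Phi(x)\le\Phi(x_1)$ means that no objective has become worse. This guarantee distinguishes multiobjective descent from the minimization of a fixed weighted sum. All our hard instances have $f_1(x_1)=\dots=f_m(x_1)$.

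An *evaluation* returns the value and the derivatives up to order $p$ of one $f_i$ at one point. Other computations are not counted. Let $Q^{\rm det}(m,\varepsilon,\tau)$ be the least number of evaluations within which a deterministic algorithm finds an $(\varepsilon,\tau)$-solution of every problem satisfying A1–A2, in every dimension. Define $Q^{\rm ran}(m,\varepsilon,\tau)$ likewise for randomized algorithms that succeed with probability at least $1/2$. Implicit constants depend only on $p$, and a tilde hides powers of $\log(m/\varepsilon)$.

Our main result is that, for all $m\ge2$, all small $\varepsilon$ and all $\tau\ge\varepsilon^{(p+1)/p}$,

$$Q^{\rm ran}(m,\varepsilon,\tau)=\Omega\Big(m\varepsilon^{-1}+m^{1-\frac1{2p}}\varepsilon^{-\frac{p+1}p}+m\varepsilon^{-1}\tau^{-\frac1{p+1}}\Big). \tag{5}$$

We give trust-region algorithms that attain (5), up to logarithms, in three situations: for all $m$ when $\tau\ge1$, for all $m$ when $\tau=\varepsilon^{(p+1)/p}$, and for every intermediate $\tau$ when $m\ge\varepsilon^{-3}$. We also prove that $Q^{\rm det}=\Theta(m\varepsilon^{-(p+1)/p})$ throughout. Hence the bounds in [11] are optimal in both $m$ and $\varepsilon$ among deterministic first-order methods. With randomization and many objectives, Pareto criticality is strictly cheaper than stationarity of the merit function.

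Section 2 presents the algorithms and their complexity. The lower bounds are proved in Sect. 3. In Sect. 4, the two are combined for problems (1) and (2).

## 2 Worst-case complexity analysis

Throughout this section, A1–A2 hold and $\varepsilon\in(0,1]$. Given an iterate $x_k$, let $T_i$ be the Taylor polynomial of degree $p$ of $f_i$ at $x_k$, and let $R_i=f_i-T_i$. By A1, on the closed ball $B[x_k,\Delta]$ we have

$$|R_i|\le\Delta^{p+1},\qquad\|\nabla R_i\|\le\Delta^p,\qquad\|\nabla^2R_i\|\le\Delta^{p-1}. \tag{6}$$

### 2.1 Deterministic case

The first bound is essentially known [2,5,11]. We include a short proof that keeps track of $\tau$.

**Algorithm 1.** (Deterministic trust-region algorithm)

**Step 0** Set $\Delta_0=(\varepsilon/4)^{1/p}$ and $k:=1$.

**Step 1** Let $s_k$ minimize $\max_iT_i(x_k+s)+\frac\varepsilon2\|s\|$ subject to $\|s\|\le\Delta_0$. Set $x_{k+1}=x_k+s_k$.

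**Step 2** If $\|s_k\|<\Delta_0$, return $x_{k+1}$. Otherwise, increase $k$ by one and go to Step 1.

**Theorem 1** *If $\tau\ge\varepsilon^{(p+1)/p}$, then Algorithm 1 returns an $(\varepsilon,\tau)$-solution after $O(m\varepsilon^{-(p+1)/p})$ evaluations.*

*Proof* Comparing $s_k$ with $s=0$ and using (6), we get

$$\Phi(x_{k+1})\le\Phi(x_k)-\tfrac\varepsilon2\|s_k\|+\|s_k\|^{p+1}\le\Phi(x_k)-\tfrac\varepsilon4\|s_k\|.$$

So $\Phi$ never increases, and every iteration but the last reduces it by at least $(\varepsilon/4)^{(p+1)/p}$. The evaluation bound follows from A2.

At the last iteration the constraint is inactive. Hence some $\lambda\in\Lambda$, supported on the indices that maximize $T_i(x_{k+1})$, satisfies $\|\sum_i\lambda_i\nabla T_i(x_{k+1})\|\le\varepsilon/2$. By (6), the two quantities in (3) are at most $\varepsilon/2+\Delta_0^p\le\varepsilon$ and $2\Delta_0^{p+1}\le\tau$. □

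### 2.2 Randomized case

For $\theta\in(0,1]$, consider the smooth merit function

$$\Psi(x)=\theta\log\sum_i e^{f_i(x)/\theta},\qquad\text{for which}\qquad\Phi\le\Psi\le\Phi+\theta\log m. \tag{7}$$

The weights $\lambda_i=e^{(f_i-\Psi)/\theta}$ belong to $\Lambda$ and satisfy

$$\nabla\Psi=\sum_i\lambda_i\nabla f_i,\qquad\sum_i\lambda_i(\Phi-f_i)\le-\theta\sum_i\lambda_i\log\lambda_i\le\theta\log m. \tag{8}$$

Following Carmon et al. [4], we exponentiate $\Psi$ on a small ball to obtain a weighted sum. We then subtract the part of this sum that is determined by the Taylor models. The gradient of the remainder is tracked by the recursive estimator of [8,12].

Given a radius $\Delta>0$ with $\Delta^{p+1}\le\theta$, put

$$S=\lceil\Delta/\theta\rceil,\qquad\delta=\Delta/S,\qquad\sigma=S\Delta^p.$$

For a point $y$ with $B[y,\delta]\subset B[x_k,\Delta]$, let $\pi\in\Lambda$ be proportional to $(e^{T_i(y)/\theta})_i$, and define

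$$q_i(z)=\theta e^{(T_i(z)-T_i(y))/\theta},\qquad\psi_i(z)=q_i(z)\big(e^{R_i(z)/\theta}-1\big). \tag{9}$$

Set $q=\sum_i\pi_iq_i$ and $\psi=\sum_i\pi_i\psi_i$. The function $q$ is known explicitly, while each $\nabla\psi_i(z)$ costs one evaluation.

**Lemma 1** *There is an absolute constant $C_1$ such that, for $z\in B[y,\delta]$,*

$$\|\nabla\psi_i(z)\|\le C_1\sigma,\qquad\|\nabla^2\psi_i(z)\|\le C_1\sigma/\delta.$$

*Moreover, $\nabla(q+\psi)(z)=E(z)\nabla\Psi(z)$ for a scalar $E(z)\in[1/8,8]$.*

*Proof* We have $\delta\le\min\{\theta,\Delta\}$ and $\Delta\le1$. By A1 and (6), the first two derivatives of $T_i$ are bounded by 2. Therefore, for $j=0,1,2$, the $j$th derivative of $q_i$ is $O(\theta^{1-j})=O(\theta\delta^{-j})$. By (6) and $\Delta^{p+1}\le\theta$, the $j$th derivative of $e^{R_i/\theta}-1$ is $O(\Delta^{p+1-j}/\theta)=O(\Delta^{p+1}\delta^{-j}/\theta)$. Since $\sigma=\Delta^{p+1}/\delta$, the product rule gives the first claim.

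Next, $q+\psi$ is a constant multiple of $e^{\Psi/\theta}$. So the gradient identity holds with

$$E(z)=\frac{q(z)+\psi(z)}\theta=\sum_i\pi_ie^{(f_i(z)-T_i(y))/\theta}.$$

Finally, $|f_i(z)-T_i(y)|\le\delta+\Delta^{p+1}\le2\theta$ and $e^2<8$. □

Let $J=\lceil96C_1\sigma/\varepsilon\rceil$ and $\nu=\lceil4\log(4S)\rceil$. The trial point is the end of a path with at most $S$ legs, each of length at most $\delta$.

**Procedure 1.** (Computation of the trial point)

Set $y:=x_k$. Perform Steps 1–3 a total of $S$ times, and then return $y$.

**Step 1** Form $\pi$, $q$ and the $\psi_i$ at $y$, and set $z_0=y$. Let $\zeta_0$ be the mean of $\nabla\psi_i(z_0)$ over $\nu J^2$ independent indices $i\sim\pi$.

**Step 2** For $t=0,\dots,J-1$:

(a) If $t\ge1$, obtain $\zeta_t$ by adding to $\zeta_{t-1}$ the mean of $\nabla\psi_i(z_t)-\nabla\psi_i(z_{t-1})$ over $\nu J$ new independent indices $i\sim\pi$.

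(b) Starting from $z_t$, follow the curve $\dot z=-(\nabla q(z)+\zeta_t)/\|\nabla q(z)+\zeta_t\|$ for length $\delta/J$, and call its end $z_{t+1}$. As soon as a point $z$ with $\|\nabla q(z)+\zeta_t\|\le\varepsilon/16$ is met, stop the procedure and return $z$.

**Step 3** Set $y:=z_J$.

Step 2(b) needs no evaluations, so the procedure uses at most $3S\nu J^2$ of them.

**Lemma 2** *With probability at least $1/2$, the point $x^+$ returned by Procedure 1 satisfies*

$$\Psi(x^+)\le\Psi(x_k)\quad\text{and}\quad\|\nabla\Psi(x^+)\|\le\varepsilon, \tag{10}$$

*or*

$$\Psi(x^+)\le\Psi(x_k)-\varepsilon\Delta/256. \tag{11}$$

*Proof* We use Theorem 3.5 of Pinelis [14]. It states that if a martingale in a Euclidean space starts at zero, and its increments are bounded by constants whose squares sum to at most $b^2$, then its norm ever reaches $u>0$ with probability at most $2e^{-u^2/(2b^2)}$.

Let $a=C_1\sigma/J\le\varepsilon/96$, and condition on the start of a leg. The errors $\zeta_t-\nabla\psi(z_t)$ are values of a martingale with one increment per sampled index. There are at most $2\nu J^2$ increments. By Lemma 1, each has norm at most $2a/(\nu J)$. Thus $b^2=8a^2/\nu$, and some error in this leg exceeds $2a$ with probability at most $2e^{-\nu/4}\le1/(2S)$.

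Hence, with probability at least $1/2$, all errors in all legs are at most $2a$. In that case, by Lemma 1, every point $z$ on a curve of Step 2(b) satisfies

$$\|\zeta_t-\nabla\psi(z)\|\le3a\le\varepsilon/32.$$

While the path moves, $q+\psi$ therefore decreases at rate at least $\varepsilon/16-\varepsilon/32$. By Lemma 1, $\Psi$ decreases at rate at least $\varepsilon/256$. If the path reaches length $\Delta$, we obtain (11). Otherwise it stops where $\|\nabla(q+\psi)\|\le3\varepsilon/32$, and (10) follows. □

**Algorithm 2.** (Randomized trust-region algorithm)

**Step 0** Given $\tau\in[\varepsilon^{(p+1)/p},1]$, perform one iteration of Algorithm 1, and stop if it returns a point. Otherwise, set $h=(\varepsilon/4)^{(p+1)/p}$ and $k:=2$.

**Step 1** Set $\theta=\min\{h,\tau\}/(2\log m)$, choose $\Delta$ with $\Delta^{p+1}\le\theta$, and compute $x^+$ by Procedure 1.

**Step 2** Evaluate all $f_i$ at $x^+$. If (10) holds, return $x^+$. Otherwise, set $x_{k+1}=x^+$ if (11) holds, and $x_{k+1}=x_k$ if not.

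**Step 3** If $\Phi(x_{k+1})\le\Phi(x_1)-2h$, double $h$. Increase $k$ by one and go to Step 1.

**Theorem 2** *Let $\tau\in[\varepsilon^{(p+1)/p},1]$. With either of the following radii, Algorithm 2 returns an $(\varepsilon,\tau)$-solution with probability one.*

*(a) If $\Delta=\min\{\theta,(\sqrt m\,\varepsilon)^{1/p}\}$, the expected number of evaluations is*

$$O\Big(m^{1-\frac1{2p}}\varepsilon^{-\frac{p+1}p}+m\varepsilon^{-1}\big(\log(2/\varepsilon)+\tau^{-1}\big)\log m\Big).$$

*(b) If $\Delta=\theta^{1/(p+1)}$, it is*

$$\tilde O\Big(m\varepsilon^{-1}\tau^{-\frac1{p+1}}+\varepsilon^{-3}\tau^{-1}\Big).$$

*The same bounds hold for $Q^{\rm ran}(m,\varepsilon,\tau)$.*

*Proof* Call a *phase* the set of iterations with a given value of $h$. A phase starts at a point with $\Phi\le\Phi(x_1)-h$, so $h\le1$ by A2. Hence there are $O(\log(2/\varepsilon))$ phases, and their values of $h$ sum to at most 2.

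By (7), a phase starts with $\Psi\le\Phi(x_1)-h/2$, and $\Psi(x_k)$ does not increase during it. Together with (8) and (10), this shows that any returned point is an $(\varepsilon,\tau)$-solution.

A phase ends at the latest when $\Psi$ has decreased by $3h/2$. Moreover, $h/(\varepsilon\Delta)\ge h^{p/(p+1)}/\varepsilon\ge1/4$. By Lemma 2, the expected number of iterations in a phase is therefore $O(h/(\varepsilon\Delta))$. Each costs at most $m+3S\nu J^2$ evaluations.

In case (a), $S=1$ and $J=O(\sqrt m)$. The expected cost of a phase is

$$O\Big(\frac{mh}{\varepsilon\theta}+\frac{mh}{\varepsilon(\sqrt m\,\varepsilon)^{1/p}}\Big).$$

Since $h/\theta\le2(1+h/\tau)\log m$, summing over the phases proves (a).

In case (b), $S\le2\Delta/\theta$, $\sigma\le2$ and $J=O(1/\varepsilon)$. The expected cost of a phase is

$$O\Big(\frac{mh}{\varepsilon\theta^{1/(p+1)}}+\frac{\nu h}{\theta\varepsilon^3}\Big).$$

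Now (b) follows from $h\le h^{1/(p+1)}$, $h/\theta\le2\tau^{-1}\log m$ and $\nu=O(\log(m/\varepsilon))$. The last assertion follows from Markov's inequality. □

## 3 Lower complexity bounds

As in [3,17], the hard instances are chains of $N$ hidden directions that must be discovered in order. The free multiplier in (3) creates a difficulty that averages do not have. If one objective conceals the next direction by having a small gradient, then the current point is already Pareto critical. So every objective must offer descent, while the common descent direction stays hidden.

In this section $x_1=0$ and $N\ge12$. The constants $C_0\ge1$ and $c_0>0$ depend only on $p$, and are taken large and small enough, respectively. For $r\ge1$, we call $C^\infty$ functions $g_1,\dots,g_m$ an *$(r,N)$-family* if

$$g_1(0)=\dots=g_m(0)\le0,\qquad\max_ig_i\ge-C_0N,$$

$$\|\nabla g_i\|\le C_0(r+\sqrt N),\qquad\|\nabla^kg_i\|\le C_0r\quad(2\le k\le p+1).$$

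Fix a nondecreasing $C^\infty$ function $\Gamma$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,+\infty)$. We write $\partial_d$ for the derivative along a vector $d$.

**Remark 2** Suppose that $\varphi_1,\dots,\varphi_N$ have derivatives of orders $1,\dots,p+1$ bounded by $C$, and that each variable enters at most two of them. Then their sum has gradient bounded by $C\sqrt{2N}$, and derivatives of orders $2,\dots,p+1$ bounded by $2C$. Indeed, its $k$th derivative along a unit vector $d$ is at most $C\sum_j\|d_j\|^k$ in absolute value, where $d_j$ is the part of $d$ seen by $\varphi_j$, and $\sum_j\|d_j\|^2\le2$.

### 3.1 Deterministic case

The adaptive choice of index sets in the next proof is borrowed from [7,17]. The variables $t_j$ provide descent for the objectives that conceal $s_j$.

**Lemma 3** *For every deterministic algorithm with at most $mN/16$ evaluations, there is a $(1,N)$-family on which its output satisfies $\mu\ge c_0$.*

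*Proof* Put

$$\alpha(t)=\Gamma(2t-1),\qquad U(t)=\int_0^t\alpha(u)\,du,\qquad V(t)=2+\int_0^t\Gamma(2-|u|)\,du.$$

Then $0\le V\le4$, $V'\ge0$, and $V'=1$ on $[-1,1]$. Let $s_1,t_1,\dots,s_N,t_N$ be the coordinates of $x$ along $2N$ orthonormal vectors, and set $s_0=1$. Define

$$g_0=\sum_{j=1}^N\big[-\alpha(s_{j-1})V(t_j)-U(t_j)+U(-t_j)\big],\qquad b_j=-\alpha(s_{j-1})V(s_j)+U(-s_j)+U(t_j),$$

and add 2 to $b_1$, so that all $b_j$ vanish at the origin. Given sets $I_j$ of $\lceil m/2\rceil$ indices, let

$$g_i=g_0+\frac m{\lceil m/2\rceil}\sum_{j:\,i\in I_j}b_j.$$

The average of the $g_i$ is $g_0+\sum_jb_j\ge-8N$. By Remark 2, this is a $(1,N)$-family.

Suppose that $s_N=0$, and let $j$ be the first index with $s_j<1$. Let $d$ increase both $s_j$ and $t_j$ at unit rate. Then

$$\partial_dg_0\le-V'(t_j)-\alpha(t_j)-\alpha(-t_j)\le-1,\qquad\partial_db_j=-V'(s_j)-\alpha(-s_j)+\alpha(t_j)\le0,$$

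and $\partial_db_l\le0$ for $l\ne j$. Hence $\mu\ge1/\sqrt2$.

It remains to force $s_N=0$ at the output. Pad the run to $N$ stages of $\lfloor m/2\rfloor$ evaluations each. Choose the vector of $t_j$ at the start of stage $j$, and that of $s_j$ at its end. Take each orthogonal to all previous vectors and evaluation points, and take the vector of $s_N$ orthogonal to the output as well. This is possible if $n$ is large. Choose $I_j$ among the indices not evaluated in stage $j$.

Near a point evaluated in stage $j$, all terms with index $l>j$ vanish, and the evaluated function does not contain $b_j$. So each answer depends only on choices already made, and agrees with the final instance. □

### 3.2 A chain with hidden links

Until the end of Sect. 3.4, $x=(x_1,\dots,x_N)$ denotes a vector made of $N$ blocks. For vectors $z,c$ of the size of a block, define

$$\kappa(z)=2\int_0^{\|z\|}\Gamma(u-3)\,du,\qquad\chi(z)=\Gamma(5-\|z\|),\qquad\beta(z;c)=\chi(z)\big(23+c^Tz-\tfrac12\|z\|^2\big).$$

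The function $\beta$ is affine in $c$, and $0\le\beta\le25$ when $\|c\|\le2$. The derivatives of $\kappa$ and $\beta(\cdot\,;c)$ of orders $1,\dots,p+1$ are $O(1)$ and $O(1+\|c\|)$, respectively, uniformly in the dimension.

**Lemma 4** *Let $\|z^*\|\le1$, $\|c\|\le2$ and $\|z-z^*\|-\|c-z^*\|\ge\eta$, where $\eta\in(0,1]$. Let $d$ be the unit vector from $z$ towards $z^*$. Then $\partial_d\kappa(z)\le0\le\partial_d\beta(z;c)$. Moreover, $\partial_d\kappa\le-1$ if $\|z\|\ge4$, and $\partial_d\beta\ge\eta$ if $\|z\|\le4$. In particular, $\partial_d(\kappa-\beta)\le-\eta$.*

*Proof* If $\|z\|\ge3$, then $\partial_d\|z\|\le-(\|z\|-1)/(\|z\|+1)\le-1/2$. This proves the claims on $\kappa$ and shows that $\partial_d\chi\ge0$. The second factor of $\beta$ is positive on the support of $\chi$. Therefore $\partial_d\beta\ge\chi(z)(c-z)^Td\ge\chi(z)\eta$. □

Given unit vectors $v_1,\dots,v_N$, set $a_0=1$ and

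$$a_j=\Gamma(2-8\|x_j-v_j\|),\qquad A_j=a_j^{p+3},\qquad W_j=\Gamma\Big(1-8\sum_{l\ge j}a_l^2\Big),\qquad\omega_j=A_{j-1}W_j.$$

Thus $a_j=1$ when $\|x_j-v_j\|\le1/8$, and $a_j=0$ when $\|x_j-v_j\|\ge1/4$. The weight $\omega_j$ indicates that block $j-1$ is the last one in place. A smooth indicator of this kind was used by Arjevani et al. [1]. Both randomized constructions contain the function

$$H(x)=\sum_{j=1}^N\big[\kappa(x_j)-Ka_j^2-(A_{j-1}-\omega_j)\beta(x_j;v_j)\big],$$

where $K=400\max\Gamma'+75(p+3)$. Note that $H(0)\le0$ and $H\ge-(K+25)N$.

**Lemma 5** *(a) If $\varphi_1,\dots,\varphi_N$ and their derivatives up to order $p+1$ are bounded by $C$, then $\sum_j\omega_j\varphi_j$ and its derivatives up to order $p+1$ are $O(C)$.*

*(b) Suppose that $a_N=0$ at $x$. Let $j$ be the first index with $\|x_j-v_j\|>1/8$, and let $d$ be the unit vector that moves $x_j$ towards $v_j$. If $|\varphi_l|\le25$ and $\varphi_l$ depends on $x$ only through $x_l$ for every $l$, then*

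$$\partial_d\Big(H+\sum_l\omega_l\varphi_l\Big)\le\partial_d\kappa(x_j)-(1-W_j)\,\partial_d\beta(x_j;v_j)+W_j\,\partial_d\varphi_j. \tag{12}$$

*Proof* (a) Put $Z_j=\sum_{l\ge j}a_l^2$. Where $Z_j\ge1/8$, the function $W_j$ vanishes with all its derivatives. Where $Z_j<1/8$, we have $\|\nabla Z_j\|^2=O(Z_j)=O(1)$, and the higher derivatives of $Z_j$ are $O(1)$ by Remark 2. So the derivatives of $W_j$ are $O(1)$.

The function $A_{j-1}$ and its derivatives up to order $p+1$ are $O(a_{j-1}^2)$. The indices with $Z_j<1/8$ form a tail $j\ge j_0$, over which $\sum_j a_{j-1}^2\le1+Z_{j_0}\le2$. The product rule now gives (a).

(b) Along $d$, we have $a_l=1$ and $W_l=0$ for $1\le l<j$, and so $\omega_j=W_j$. Among the quantities $a_l^2$, $A_l$ and $W_l$, only those with $l=j$ vary. They satisfy

$$\partial_d(a_j^2)\ge0,\qquad|\partial_dW_j|\le8(\max\Gamma')\,\partial_d(a_j^2),\qquad|\partial_dA_j|\le(p+3)\,\partial_d(a_j^2).$$

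The coefficients of $W_j$ and $A_j$ in $H+\sum_l\omega_l\varphi_l$ are at most 50 and 75 in absolute value. Their contributions are thus dominated by $-K\partial_d(a_j^2)$. The remaining terms form the right-hand side of (12). □

We hide vectors by a standard concentration argument [3,17]. A *key* is a uniformly random element $v$ of $\{\pm n_0^{-1/2}\}^{n_0}$, attached to its own group $z$ of $n_0$ variables. Different keys are independent. A point is *blind* to $v$ if $|v^Tz|\le\|z\|/4$. In that case

$$\|z-sv\|^2\ge\tfrac{15}{16}s^2\quad\text{for all }s>0. \tag{13}$$

A *script* is a rule that reveals keys during a run and answers the evaluation requests. Its decisions and answers may depend on the requests, on the revealed keys, and on randomness independent of the keys.

**Lemma 6** *Fix the number of keys and the number of evaluations. If $n_0$ is large enough, then in a run of any algorithm against any script the following holds with probability at least $7/8$: every evaluation point, and the output, is blind to all keys that are unrevealed when it is chosen.*

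*Proof* Conditionally on the past of the run, an unrevealed key is still uniform. By Hoeffding's inequality, a given point fails to be blind to it with probability at most $2e^{-n_0/32}$. A union bound completes the proof. □

The two scripts below answer correctly at all such blind points. Hence, on the event of Lemma 6, the scripted run coincides with the run on the true instance.

### 3.3 Spreading a link over all objectives

In the first construction, each objective reveals only a fraction $1/m$ of the next direction. The closest earlier result is the first-order lower bound of Peng et al. [13] for averages. Here the multiplier must also be controlled, and the gradients must stay bounded.

**Lemma 7** *For every randomized algorithm with at most $mN/16$ evaluations, there is a $(\sqrt m,N)$-family on which its output satisfies $\mu\ge c_0$ with probability greater than $1/2$.*

*Proof* Divide each block $x_j$ into $m$ groups with keys $v_{j,1},\dots,v_{j,m}$. These are orthonormal as vectors of the block. Put $v_j=m^{-1/2}\sum_iv_{j,i}$. With an additional variable $u\in\mathbb R^m$, define

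$$g_i(x,u)=H(x)-\sum_j\omega_j\,\beta(x_j;\sqrt m\,v_{j,i})+\sqrt m\Big(u_i-\frac1m\sum_lu_l\Big).$$

The average of these functions is $H-\sum_j\omega_j\beta(x_j;v_j)\ge-(K+25)N$. By Remark 2 and Lemma 5(a), they form a $(\sqrt m,N)$-family.

We claim that $\mu\ge1/16$ wherever $a_N=0$. Let $\lambda\in\Lambda$, let $\bar\lambda=(1/m,\dots,1/m)$, and put $g=\sum_i\lambda_ig_i$. Since $\nabla_ug=\sqrt m(\lambda-\bar\lambda)$, we may assume that $\sqrt m\|\lambda-\bar\lambda\|\le1/16$. Then the vectors $c_l=\sqrt m\sum_i\lambda_iv_{l,i}$ satisfy $\|c_l-v_l\|\le1/16$. Lemma 5(b) with $\varphi_l=-\beta(x_l;c_l)$, followed by Lemma 4 with $z^*=v_j$, gives

$$\partial_dg\le(1-W_j)\,\partial_d\big(\kappa-\beta(\cdot\,;v_j)\big)+W_j\,\partial_d\big(\kappa-\beta(\cdot\,;c_j)\big)\le-\tfrac1{16}.$$

This proves the claim.

Consider a script with stages of $\lfloor m/2\rfloor$ evaluations. When $g_i$ is requested in stage $j$, it reveals $v_{j,i}$ and answers from the formula for $g_i$ with $a_l$ replaced by zero for all $l\ge j$. At the end of stage $j$, it reveals the remaining keys of block $j$. In the modified formula, $\omega_j=A_{j-1}$ and $\omega_l=A_{l-1}=0$ for $l>j$. So only revealed keys occur in it.

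During stage $j$, at least half of the keys of each block $l\ge j$ are unrevealed. At a point blind to them, (13) gives $\|x_l-v_l\|^2\ge15/32$. Hence $a_l$ vanishes nearby, and the answer is correct.

Since $mN/16<N\lfloor m/2\rfloor$, the last stage is not completed. By Lemma 6, the output has $a_N=0$ with probability at least $7/8$. The same is then true for some fixed choice of the keys. □

### 3.4 Hiding a link in one objective

In the second construction, all objectives lead towards a decoy $w_j$. A single unknown objective rises at the decoy, and only this objective reveals $v_j$.

**Lemma 8** *Let $1\le r\le\sqrt m$. For every randomized algorithm with at most $mN/16$ evaluations, there is an $(r,N)$-family on which the following holds at the output with probability greater than $1/2$. If $\lambda\in\Lambda$ and $\|\sum_i\lambda_i\nabla g_i\|<c_0$, then*

$$\sum_i\lambda_i\big(\max_lg_l-g_i\big)>r/2\qquad\text{and}\qquad\max_lg_l\ge r-C_0N. \tag{14}$$

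*Proof* The variables are blocks $x_j,y_j\in\mathbb R^{n_0}$ with keys $v_j,w_j$, for $j=1,\dots,N$. Put

$$t_j=\frac{w_j^Ty_j}{\sqrt{1+\|y_j\|^2}},\qquad b_j=26\,\Gamma(10t_j-4)-\Gamma(10t_j-3)\,\beta(x_j;v_j).$$

Then $b_j=0$ if $t_j\le0.3$, $b_j\le0$ if $t_j\le0.4$, and $b_j\ge1$ if $t_j\ge0.5$. Direct differentiation gives

$$w_j^T\nabla t_j=\frac{1-t_j^2}{\sqrt{1+\|y_j\|^2}},\qquad y_j^T\nabla t_j=\frac{t_j}{1+\|y_j\|^2}. \tag{15}$$

Draw indices $i_1,\dots,i_N\in\{1,\dots,m\}$ in independent consecutive groups of $\lceil m/2\rceil$, uniformly without replacement within each group. Each index is used at most $1+2N/m$ times. Define

$$g_0=H(x)+\sum_j\big[\kappa(y_j)-\beta(y_j;\omega_jw_j)\big],\qquad g_i=g_0+r\sum_{j:\,i_j=i}b_j.$$

We have $g_0\ge-(K+50)N$, and the average of the $g_i$ is at least $g_0-25N$. Also,

$$\beta(y_j;\omega_jw_j)=\beta(y_j;0)+\omega_j\chi(y_j)w_j^Ty_j\qquad\text{and}\qquad r\sqrt{1+2N/m}\le r+\sqrt{2N}.$$

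By Remark 2 and Lemma 5(a), this is an $(r,N)$-family.

We first prove that the stated implication holds at every point with $a_N=0$. Take $j$ and $d$ from Lemma 5(b), with $\varphi_l=-\chi(y_l)w_l^Ty_l$. By (12) and Lemma 4,

$$\partial_dg_0\le\partial_d\kappa(x_j)-(1-W_j)\,\partial_d\beta(x_j;v_j)\le0,\qquad\partial_db_l\le0\ \text{ for all }l. \tag{16}$$

*Case 1: $\|x_j\|\ge4$ or $W_j\le15/16$.* By (16) and Lemma 4, $\partial_dg_i\le-1/128$ for all $i$.

In the remaining cases, $\|x_j\|<4$ and $\omega_j=W_j>15/16$. Then $a_l^2<1/8$ for $l\ge j$, and so $\omega_l\le1/8$ for all $l\ne j$. Moreover,

$$\partial_db_j\le-1/8\quad\text{if }t_j\ge0.4. \tag{17}$$

Let $M$ be a constant such that $\|\nabla b_l\|\le M/8$ everywhere.

*Case 2: $\|y_j-w_j\|\ge1/8$.* Let $d'$ be the unit vector that moves $y_j$ towards $w_j$. By Lemma 4, $\partial_{d'}g_0\le-1/16$. It follows from (15) that $\partial_{d'}t_j\ge0$ when $t_j\in[0.3,0.4]$. Thus $\partial_{d'}b_j\le0$ if $t_j\le0.4$. If $t_j>0.4$, then (17) gives $\partial_{Md+d'}b_j\le0$. In both situations, $\partial_{Md+d'}g_i\le-1/16$ for all $i$.

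From now on, $\|y_j-w_j\|<1/8$. Then $t_j>0.5$, so $b_j\ge1$ and (17) applies.

*Case 3: some $l\ne j$ has $t_l>0.4$, or has $t_l>0.3$ and $i_l=i_j$.* Let $d'$ be the unit vector that moves $y_l$ towards 0. Since $\|y_l\|>0.3$ and $\omega_l\le1/8$, Lemma 4 gives $\partial_{d'}g_0\le-1/16$. If $i_l=i_j$, then $\partial_{Md+d'}(b_j+b_l)\le0$ by (17). Otherwise $t_l>0.4$, and $\partial_{d'}t_l\le0$ by (15), so $\partial_{d'}b_l\le0$. Again, $\partial_{Md+d'}g_i\le-1/16$ for all $i$.

In Cases 1–3 we therefore have $\mu\ge c_0$, and there is nothing to prove.

*Case 4: none of the above.* Now $b_l\le0$ for all $l\ne j$, with equality when $i_l=i_j$. Hence $g_{i_j}\ge g_0+r$, while $g_i\le g_0$ for $i\ne i_j$. This gives the second inequality in (14). By (16) and (17),

$$\partial_d\sum_i\lambda_ig_i\le-r\lambda_{i_j}/8.$$

Taking $c_0\le1/16$, the hypothesis on $\lambda$ forces $\lambda_{i_j}<1/2$. The first inequality in (14) follows.

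It remains to show that the output has $a_N=0$. The script reveals $w_j$ at the start of stage $j$. This stage ends with its first request for $g_{i_j}$, at which $v_j$ is revealed. In stage $j$, the script answers from the formula for $g_i$ with $a_l$ $(l\ge j)$ and $b_l$ $(l>j)$ replaced by zero. This formula involves only revealed keys. At a point blind to the unrevealed keys, the replaced functions vanish nearby, by (13) and because $t_l\le1/4$ for $l>j$. So the answer is correct there.

Extend the scripted run, if necessary, by cycling through the indices. Given the earlier stages, $i_j$ is uniform on at least $m/2$ indices, and the answers in stage $j$ do not depend on it until it is requested. Thus stage $j$ lasts more than $m/4$ evaluations with conditional probability at least $1/2$. By comparison with a binomial variable, more than $N/4$ stages are this long with probability at least $1-e^{-N/8}\ge3/4$. In that event, $v_N$ is still unrevealed after $mN/16$ evaluations.

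By Lemma 6, the output has $a_N=0$ with probability at least $5/8$. The same is then true for some fixed choice of the keys and indices. □

### 3.5 The general bound

It remains to rescale the three families.

**Theorem 3** *For each $p\ge1$ there is $\varepsilon_0>0$ with the following property. For all $m\ge2$, $\varepsilon\in(0,\varepsilon_0]$ and $\tau\in[\varepsilon^{(p+1)/p},+\infty]$, the bound (5) holds, and*

$$Q^{\rm det}(m,\varepsilon,\tau)=\Theta\big(m\varepsilon^{-(p+1)/p}\big).$$

*Proof* Put $\bar\varepsilon=2\varepsilon/c_0$, $\bar r=1/(2C_0\bar\varepsilon)$ and $\rho(r)=(r/\bar r)^{1/p}$. For $r\in[1,\bar r]$, write $\rho=\rho(r)\le1$ and

$$N=\big\lfloor1/(4C_0^2\bar\varepsilon\rho)\big\rfloor.$$

If $\varepsilon_0$ is small, then $\bar r\ge1$ and $N\ge12$. Given an $(r,N)$-family, define

$$f_i(x)=\bar\varepsilon\rho\,g_i(x/\rho).$$

Since $C_0\bar\varepsilon r=\rho^p/2$ and $\bar\varepsilon\le\rho$, we have

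$$\|\nabla f_i\|\le\tfrac12\rho^p+\tfrac12\sqrt{\bar\varepsilon/\rho}\le1,\qquad\|\nabla^kf_i\|\le\tfrac12\rho^{p+1-k}\le1\quad(2\le k\le p+1).$$

Also, $\Phi(0)-\inf\Phi\le\bar\varepsilon\rho C_0N\le1$. So A1–A2 hold.

An algorithm for the $f_i$ is, after rescaling, an algorithm for the $g_i$. An $(\varepsilon,\tau)$-solution gives a point and a multiplier with

$$\Big\|\sum_i\lambda_i\nabla g_i\Big\|\le\frac{c_0}2,\qquad\sum_i\lambda_i\big(\max_lg_l-g_i\big)\le\frac{2C_0\tau}{\rho^{p+1}}\,r,\qquad\max_lg_l\le0. \tag{18}$$

Whenever one of Lemmas 3, 7 and 8 excludes (18), the number of evaluations must exceed

$$mN/16=\Omega\big(m/(\varepsilon\rho(r))\big). \tag{19}$$

Lemma 3 gives (19) with $r=1$ for deterministic algorithms. Together with Theorem 1, this determines $Q^{\rm det}$.

For randomized algorithms, let $r_1=\min\{\sqrt m,\bar r\}$. If $r_1=\sqrt m$, Lemma 7 excludes (18). If $r_1=\bar r$, then $C_0N\le\bar r/2$, and the second inequality in (14) excludes it. Hence (19) holds with $r=r_1$. This gives the first two terms of (5).

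Finally, let $\tau$ be finite, and let $r_2$ be the least $r\ge1$ with $\rho(r)^{p+1}\ge4C_0\tau$. Since $\tau\ge\varepsilon^{(p+1)/p}$, we have $\rho(r_2)=O(\tau^{1/(p+1)})$. If $r_2\le r_1$, the first inequality in (14) excludes (18), so (19) holds with $r=r_2$. If $r_2>r_1$, that bound is weaker than the one already proved. This gives the last term of (5). □

**Remark 3** In all three constructions, the answers agree with the true functions on a neighbourhood of the evaluation point. The lower bounds therefore remain valid if an evaluation returns the derivatives of all orders.

## 4 Consequences

In this section, $m\ge2$ and $\varepsilon$ is small enough, depending only on $p$.

### 4.1 Unconstrained multiobjective optimization

Theorem 2(a) with $\tau=1$ and Theorem 3 give the following result.

**Corollary 1** *Under A1–A2, consider the problem of finding $x$ with $\mu(x)\le\varepsilon$ and $\Phi(x)\le\Phi(x_1)$. Its deterministic complexity is $\Theta(m\varepsilon^{-(p+1)/p})$. Its randomized complexity is of order*

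$$m\varepsilon^{-1}+m^{1-\frac1{2p}}\varepsilon^{-\frac{p+1}p},$$

*up to a factor $O(\log m\,\log(2/\varepsilon))$ in the first term only.*

For $p=1$, randomization thus replaces $m\varepsilon^{-2}$ by $m\varepsilon^{-1}+\sqrt m\,\varepsilon^{-2}$, up to logarithms. For every $p$, the two terms meet at $m=\varepsilon^{-2}$. Beyond this point the cost is $\tilde\Theta(\varepsilon^{-1})$ passes over the objectives, and higher derivatives save at most logarithmic factors.

### 4.2 Finite minimax optimization

The next result follows from Theorems 1, 2(b) and 3, together with (4).

**Corollary 2** *Under A1–A2, the following statements hold.*

*(a) $Q^{\rm ran}(m,\varepsilon,\varepsilon^{(p+1)/p})=\Theta(m\varepsilon^{-(p+1)/p})$.*

*(b) If $\tau\in[\varepsilon^{(p+1)/p},1]$ and $m\ge\varepsilon^{-2}\tau^{-p/(p+1)}$, then $Q^{\rm ran}(m,\varepsilon,\tau)=\tilde\Theta(m\varepsilon^{-1}\tau^{-1/(p+1)})$. The condition on $m$ holds whenever $m\ge\varepsilon^{-3}$.*

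*(c) If $m\ge\varepsilon^{-3}$, finding $x$ with $\xi_1(x)\le\varepsilon$ and $\Phi(x)\le\Phi(x_1)$ has randomized complexity $\tilde\Theta(m\varepsilon^{-(p+2)/(p+1)})$.*

Table 1 collects the first-order case.

**Table 1** Evaluation complexity under A1–A2 with $p=1$

| Criterion | Deterministic | Randomized |
|---|---|---|
| $\mu\le\varepsilon$ | $\Theta(m\varepsilon^{-2})$ | $\tilde\Theta(m\varepsilon^{-1}+\sqrt m\,\varepsilon^{-2})$ |
| $\xi_1\le\varepsilon$ | $\Theta(m\varepsilon^{-2})$ | $\tilde\Theta(m\varepsilon^{-3/2})$ if $m\ge\varepsilon^{-3}$ |
| $(\varepsilon,\varepsilon^2)$-critical | $\Theta(m\varepsilon^{-2})$ | $\Theta(m\varepsilon^{-2})$ |

**Remark 4** The lower bound in Corollary 2(a) does not use the requirement $\Phi(x)\le\Phi(x_1)$. Indeed, $r_2$ is then a constant, so $r_2\le\bar r$ for small $\varepsilon$. If $r_2\le\sqrt m$, the bound comes from the first inequality in (14). Otherwise it comes from Lemma 7.

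This also settles the criterion based on the Moreau envelope of $\Phi$. The proof uses the known comparison between proximal and prox-linear steps (see Drusvyatskiy and Paquette [6]).

**Corollary 3** *Let $p=1$, and let $\hat x$ be the minimizer of $\Phi(z)+\|z-x\|^2$. Under A1–A2, every randomized algorithm that finds $x$ with $\|x-\hat x\|\le\varepsilon$ with probability at least $1/2$ needs $\Omega(m\varepsilon^{-2})$ evaluations in the worst case.*

*Proof* With $m$ more evaluations, form the linearizations $T_i$ at $x$ and the minimizer $x^+$ of $\max_iT_i(z)+\|z-x\|^2$. The two minimized functions are strongly convex with moduli 1 and 2, and they differ by at most $\frac12\|z-x\|^2$. Adding their growth inequalities, we obtain

$$3\|x^+-\hat x\|^2\le\|x^+-x\|^2+\|\hat x-x\|^2\le2\|x^+-\hat x\|^2+3\varepsilon^2.$$

Hence $\|x^+-x\|\le3\varepsilon$. By optimality of $x^+$, some $\lambda\in\Lambda$, supported on the indices that maximize $T_i(x^+)$, satisfies $\sum_i\lambda_i\nabla f_i(x)=2(x-x^+)$. By (6), the point $x^+$ is $(9\varepsilon,(9\varepsilon)^2)$-critical. The result follows from Corollary 2(a) and Remark 4. □

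Thus the $O(m\varepsilon^{-2})$ evaluations of the prox-linear method [6] cannot be reduced by sampling the components.

## 5 Conclusion

We have determined how the evaluation complexity of nonconvex multiobjective descent depends on the number of objectives, under A1–A2 and for every derivative order. The result is exact up to constants for deterministic algorithms, and up to logarithms for randomized ones. The minimax problem has the same deterministic complexity, but its randomized complexity depends on the complementarity tolerance. At $\tau=\varepsilon^{(p+1)/p}$, randomization gains at most a constant factor.

Two questions are not settled here. For intermediate $\tau$ and $m<\varepsilon^{-2}\tau^{-p/(p+1)}$, the bound (5) holds, but Theorem 2 does not always match it. Also, the instances of Lemmas 3 and 7 have individual objectives that are unbounded below, as A2 and the merit function assumption of [11] permit. We do not know whether the second term of (5) persists when every objective starts within a fixed distance of its own infimum.
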